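\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{alem}{Lemma}
\renewcommand{\thealem}{A.\arabic{alem}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\lambda}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\bGam}{\mathbf{\Gamma}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ord}{\operatorname{ord}}

\title{Network Realization Functions for Distributed\\ Pole Assignment over Recurrent Architectures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
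We study distributed controllers whose nodes exchange only their commands, for strictly proper, linear and time-invariant plants. Such a controller is known to stabilize the plant if it comes from a doubly coprime factorization and is implemented row by row. We prove a stronger guarantee for recurrent architectures, a class that contains every strongly connected communication graph with two or more nodes. All sub-controller poles can be put at one prescribed stable real point while the closed-loop poles, apart from the fixed modes, are assigned freely. In discrete time, a plant with $n$ states, $m$ inputs and no nonzero fixed modes is made deadbeat by finite impulse response filters with at most $18(n+m)$ states in total. Linear growth in $n$ is unavoidable, and recurrence is necessary for the guarantee to hold for all plants.
\end{abstract}

\begin{IEEEkeywords}
Distributed control, network realization functions, pole assignment, fixed modes.
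\end{IEEEkeywords}

\section{Introduction}

\subsection{Scope of Work}

A Network Realization Function (NRF) describes a controller as a network of filters in which each node transmits only the command it applies to the plant. The main theorem of Sab\u{a}u, Speril\u{a}, Oar\u{a} and Jadbabaie \cite[Theorem III.6]{NRF} says that an NRF pair built from a doubly coprime factorization (DCF) of the plant stabilizes the closed-loop state when each row is given a stabilizable and detectable realization. This has since been extended to descriptor networks \cite{Desc} and to general pole regions \cite{MPC}.

These results leave three difficulties. \emph{(a)} They need a DCF that supports the desired sparsity, and do not say when one exists. \emph{(b)} The sub-controller poles are a by-product of the design and may be unstable, so the same filters can fail when implemented link by link. \emph{(c)} The number of states needed to meet the sparsity constraints is not bounded in advance.

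Classical theory gives answers when the sub-controller poles are left free. Stabilizability is then decided by the fixed modes of Wang and Davison \cite{WD}, and poles can be assigned as in Corfmat and Morse \cite{CM}; see \cite{AR} for arbitrary patterns. Rai and Warnick \cite{RW} design controllers of the present form one link at a time, and note that the orders may grow exponentially. Exchanging controller states can remove the fixed modes \cite{LWFM}, but NRF schemes are meant to avoid such exchanges.

Restricting the controller poles changes the problem. A stable centralized stabilizer exists only under the parity interlacing property \cite{YBL}, and its order cannot be bounded in terms of the plant's order \cite{SS}. Stable decentralized stabilizers face a parity condition as well \cite{UOO}. The familiar way around this is to run a controller $\mathbf Y^{-1}\mathbf X$ as $u=(I-\mathbf Y)u+\mathbf Xz$, with stable blocks. That requires self-loops, which an NRF forbids. A longer communication cycle is not an obvious substitute, because every signal on it also drives the plant.

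\subsection{Problem Statement and Contributions}

We ask which closed-loop spectra can be produced by
$$u=\bPhi u+\bGam z$$
when both the sparsity patterns and the poles of $(\bPhi,\bGam)$ are fixed beforehand. An architecture is called \emph{recurrent} if, for each sensing link, its sensor also reaches its node along a walk containing a communication cycle. For strictly proper, stabilizable and detectable plants, we prove the following.
\begin{enumerate}
\item On a recurrent architecture, filters with all poles at one chosen stable real point can assign the closed-loop spectrum freely, apart from the fixed modes. No algebraic loop is needed. The total order is at most linear in the plant order, the number of nodes and the number of poles assigned elsewhere. No other architecture allows this for all plants (Theorem~\ref{thm:main}).
\item On a recurrent architecture, a DCF supporting the sparsity constraints exists exactly when there is no unstable fixed mode. In that case there is also a pair for which \emph{every} stable realization is stabilizing (Corollary~\ref{cor:dcf}).
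\item On a recurrent architecture whose links carry arbitrary prescribed proper rational dynamics, we find all closed-loop characteristic polynomials that such filters can attain (Theorem~\ref{thm:image}).
\end{enumerate}
These results concern the spectrum and the order. They construct a new controller and make no claim about closed-loop norms.

\subsection{Paper Structure}

Section~\ref{sec:prelim} recalls NRF pairs and fixed modes. Section~\ref{sec:main} states the main theorem and compares it with \cite{NRF}. Section~\ref{sec:links} treats links with prescribed dynamics. Section~\ref{sec:ex} gives an example and Section~\ref{sec:end} concludes. The proofs are in the Appendix.

\section{General Setup and Technical Preliminaries}\label{sec:prelim}

\subsection{Notation}

The transform variable is $\la$. The stability domain $\mathbb S$ is the open left half-plane in continuous time and the open unit disk in discrete time. We fix a real number $a\in\mathbb S$ and put
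$$q:=\frac1{\la-a}.$$
Thus $\R[q]$ is the ring of proper rational functions with no pole other than $a$. In discrete time with $a=0$, these are the finite impulse response (FIR) filters. A row vector over $\R[q]$ of degree $d$ is realized by a chain of $d$ blocks $q$, hence with $d$ states.

For $H\in\R^{r\times r}$, let
$$\chi_H:=\det\big(I-q(H-aI)\big)=q^r\det(\la I-H)\in\R[q].$$
Then $\chi_H(0)=1$, and the roots $q_0$ of $\chi_H$ correspond, with multiplicity, to the eigenvalues $a+1/q_0$ of $H$ other than $a$.

A \emph{prime} is a monic irreducible $\rho\in\R[q]$, and $\ord_\rho$ is the exponent of $\rho$. For vectors and for polynomials in further variables, $\ord_\rho$ is the minimum over all coefficients, and $\deg$ is the maximal degree in $q$. We set $\deg0=0$. A polynomial with coefficients in $\R[q]$ is \emph{primitive} if their greatest common divisor (gcd) is $1$. It is \emph{multi-affine} if it has degree at most one in each variable other than $q$. The canonical basis vectors are $e_i$.

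\subsection{Network Realization Functions}

\begin{assumption}\label{as:plant}
Every plant is given by a stabilizable and detectable realization $\bG=C(\la I-A)^{-1}B$ with $n$ states, $m$ inputs and $p$ outputs.
\end{assumption}

An \emph{architecture} is a directed graph on $m$ nodes and $p$ sensors. A \emph{communication link} from node $j$ to node $i\ne j$ allows $\bPhi_{ij}\neq0$. A \emph{sensing link} from sensor $s$ to node $i$ allows $\bGam_{is}\ne0$. We assume that there is at least one sensing link. A \emph{communication cycle} is a simple directed cycle of communication links.

A pair $(\bPhi,\bGam)$ of proper real-rational matrices is \emph{admissible} if it vanishes off the links and $I-\bPhi(\infty)$ is invertible. In particular, $\bPhi$ has zero diagonal. An \emph{implementation} is any realization $(A_K,[B_1\ B_2],C_K,[D_1\ D_2])$ of $[\bPhi\ \bGam]$, connected to the plant through $u=\bPhi u+\bGam z$ and $z=-y$. It is \emph{row-wise} if the rows are realized separately. It is \emph{stabilizing} if the closed-loop state matrix $A_{CL}$ has its spectrum in $\mathbb S$.

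A DCF consists of stable matrices with $\bG=\mathbf N\mathbf M^{-1}=\widetilde{\mathbf M}^{-1}\widetilde{\mathbf N}$ and
\begin{equation}\label{eq:dcf}
\begin{bmatrix}\mathbf Y&\mathbf X\\-\widetilde{\mathbf N}&\widetilde{\mathbf M}\end{bmatrix}
\begin{bmatrix}\mathbf M&-\widetilde{\mathbf X}\\ \mathbf N&\widetilde{\mathbf Y}\end{bmatrix}=I .
\end{equation}
As in \cite{NRF}, the factors $\mathbf M,\widetilde{\mathbf M},\mathbf Y,\widetilde{\mathbf Y}$ equal $I$ at infinity. For stable $\mathbf Q$, put $\mathbf{Y_Q}=\mathbf Y-\mathbf Q\widetilde{\mathbf N}$ and $\mathbf{X_Q}=\mathbf X+\mathbf Q\widetilde{\mathbf M}$. With $\mathbf Y_{\mathbf Q}^{\rm diag}$ the diagonal part of $\mathbf{Y_Q}$, define
\begin{equation}\label{eq:youla}
\bPhi=I-(\mathbf Y_{\mathbf Q}^{\rm diag})^{-1}\mathbf{Y_Q},\qquad
\bGam=(\mathbf Y_{\mathbf Q}^{\rm diag})^{-1}\mathbf{X_Q}.
\end{equation}

\begin{theorem}[Theorem III.6 in \cite{NRF}]\label{thm:source}
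A row-wise implementation of \eqref{eq:youla} by stabilizable and detectable realizations is stabilizing.
\end{theorem}

\subsection{Fixed Modes}

A Schur complement gives
\begin{equation}\label{eq:pencil}
\chi_A\det(I-\bPhi+\bGam\bG)=\det\begin{bmatrix}I-q(A-aI)&-qB\\ \bGam C&I-\bPhi\end{bmatrix}.
\end{equation}
Regard the allowed entries of $\bPhi$ and $\bGam$ as indeterminates. Then \eqref{eq:pencil} is a polynomial in them, with coefficients in $\R[q]$ and constant term $\chi_A$. Let $\varphi$ be the gcd of these coefficients, with $\varphi(0)=1$. Its roots correspond to the eigenvalues other than $a$ that no constant pair can move. These are the \emph{fixed modes} \cite{WD} other than $a$.

\begin{lem}\label{lem:char}
Every implementation of an admissible pair satisfies
\begin{equation}\label{eq:char}
\det(I-\bPhi(\infty))\,\chi_{A_{CL}}=\chi_{A_K}\,\chi_A\det(I-\bPhi+\bGam\bG).
\end{equation}
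If it is row-wise, then $\varphi$ divides $\chi_{A_{CL}}$.
\end{lem}
\begin{proof}See the Appendix.\end{proof}

\begin{rem}\label{rem:link}
Theorem~\ref{thm:source} does not extend to link-by-link implementations. Suppose that two filters in one row share an unstable pole. Realizing them separately adds a copy of that pole to $\chi_{A_K}$, compared with minimal realizations of the rows. By \eqref{eq:char}, the copy is a closed-loop eigenvalue.
\end{rem}

\section{Distributed Pole Assignment via NRF Implementation}\label{sec:main}

\subsection{Recurrent Sensing and Communication Constraints}

\begin{defn}
An architecture is \emph{recurrent} if, for every sensing link from $s$ to $i$, some directed walk from $s$ to $i$ visits a node twice.
\end{defn}

This holds whenever every node that reads a sensor lies on a communication cycle. Examples are strongly connected communication graphs with $m\ge2$, and bidirectional ones without isolated nodes. The condition does not involve the plant.

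\subsection{Pole Assignment Guarantees}

The following is our main result.

\begin{theorem}\label{thm:main}
For an architecture with at least one sensing link, and for plants as in Assumption~\ref{as:plant}, the following are equivalent.
\begin{enumerate}
\item[$\mathbf{(a)}$] The architecture is recurrent.
\item[$\mathbf{(b)}$] For every plant and every $\pi\in\R[q]$ with $\pi(0)=1$, there is an admissible pair with entries in $\R[q]$ all of whose implementations satisfy
\begin{equation}\label{eq:assign}
\chi_{A_{CL}}=\chi_{A_K}\,\varphi\,\pi .
\end{equation}
For this pair, $\bPhi(\infty)$ is strictly triangular after renumbering the nodes, and there is a row-wise implementation with $\chi_{A_K}=1$ and at most
$$18\,(n+m+\deg\pi)$$
states in total.
\item[$\mathbf{(c)}$] For every plant, every integer $\tau\ge1$ and every $\varepsilon>0$, there is an admissible pair with entries in $q^\tau\R[q]$ that satisfies \eqref{eq:assign} for some $\pi\in\R[q]$ with no root in $|q|\le1/\varepsilon$.
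\item[$\mathbf{(d)}$] For every plant without unstable fixed modes, some admissible pair with stable entries has a stabilizing implementation.
\end{enumerate}
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

\begin{rem}
With $\pi=1$, point $\mathbf{(b)}$ puts at $a$ every sub-controller pole and every closed-loop pole that is not fixed. In discrete time with $a=0$, this is deadbeat control by FIR filters. Point $\mathbf{(c)}$ allows any known delays on the links or, in continuous time, any roll-off. It places the movable poles within $\varepsilon$ of $a$, with no claim on the order.
\end{rem}

The factor $\varphi$ in \eqref{eq:assign} cannot be removed, by Lemma~\ref{lem:char}. The next result shows that, for $\pi=1$ and $m\le n$, the order bound is optimal in the worst case up to a constant factor.

\begin{prop}\label{prop:lower}
For every architecture and every $n\geq2$, there is a plant of order $n$ with $\varphi=1$ for which every stabilizing implementation has at least $n-1$ states.
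\end{prop}
\begin{proof}See the Appendix.\end{proof}

\subsection{Comparison with Factorization-based Design}

On a recurrent architecture, we can now say exactly when Theorem~\ref{thm:source} is applicable, and remove its restriction on the implementation.

\begin{coro}\label{cor:dcf}
For a recurrent architecture and a given plant, the following are equivalent.
\begin{enumerate}
\item[(i)] The pair \eqref{eq:youla} is admissible for some DCF and some stable $\mathbf Q$.
\item[(ii)] The plant has no unstable fixed mode.
\item[(iii)] There is a stable, strictly proper, admissible pair for which every implementation with stable $A_K$ is stabilizing.
\end{enumerate}
\end{coro}
\begin{proof}See the Appendix.\end{proof}

\begin{rem}
The filters in (iii) may be run at the receivers, at the senders or one per link, in contrast with Remark~\ref{rem:link}. The proof also produces a DCF for which the convex problem of \cite[Corollary III.11]{NRF} is feasible.
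\end{rem}

\section{Links with Prescribed Dynamics}\label{sec:links}

Theorem~\ref{thm:main} rests on a more general result. Let each link $\ell$ carry a given nonzero proper transfer function $\omega_\ell$, realized with state matrix $A_\ell$. It may model a channel, a delay or a set of required poles. The filter on the link is $\omega_\ell k_\ell$, where $k_\ell\in\R[q]$ is to be designed and is realized with all eigenvalues at $a$.

Let $E_i$ be the set of links entering node $i$, and call $k_i=(k_\ell)_{\ell\in E_i}$ the \emph{block} of that node. Put $v_\ell=-\omega_\ell e_j^\top$ if $\ell$ leaves node $j$, and $v_\ell=\omega_\ell e_s^\top\bG$ if $\ell$ leaves sensor $s$. Row $i$ of $W:=I-\bPhi+\bGam\bG$ is then
\begin{equation}\label{eq:row}
e_i^\top+\sum_{\ell\in E_i}k_\ell v_\ell .
\end{equation}
With the $k_\ell$ as indeterminates, define
$$F:=\chi_A\Big(\prod_\ell\chi_{A_\ell}\Big)\det W\in\R[q][k].$$
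For $k$ with entries in $\R[q]$, the value of $F(k)$ at $q=0$ is $\det(I-\bPhi(\infty))$. If this is nonzero, then $\chi_{A_{CL}}$ is a constant multiple of $F(k)$, by \eqref{eq:char}.

The \emph{influence graph} has an arc $j\to i$ whenever $(W-I)_{ij}\neq0$, loops included. For each strongly connected component $c$, let $\Delta_c$ be the corresponding principal minor of $W$. Then $\det W=\prod_c\Delta_c$, and different factors involve different blocks. This reduction follows \cite{CM}. A component without arcs has $\Delta_c=1$. We call the other components \emph{active}.

Let $F_c$ be a primitive polynomial that is a multiple of $\Delta_c$ over $\R(q)$. By Gauss's lemma,
\begin{equation}\label{eq:gauss}
F=\varphi_\omega\prod_{c\ \rm active}F_c,\qquad F_c=\chi_c\Delta_c=\chi_c+b_cP_c .
\end{equation}
Here $\varphi_\omega$ is the gcd of the coefficients of $F$, and $\chi_c$ is the constant term of $F_c$. Both divide the constant term of $F$, so we can scale them to equal $1$ at $q=0$. The polynomial $b_c$ is the gcd of the remaining coefficients of $F_c$. Hence $P_c$ is primitive and has no constant term.

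Every value of $F_c$ is congruent to $\chi_c$ modulo $b_c$. Although $F_c$ is nonlinear in $k$, there is no other restriction.

\begin{theorem}\label{thm:image}
Let the architecture be recurrent and let $c$ be an active component. Then $c$ contains a communication cycle. For any such cycle $\cC$, write $\omega_\cC=\prod_{\ell\in\cC}\omega_\ell$ as a reduced fraction in $q$, and let $\nu$ be the number of distinct primes in its numerator. Then:
\begin{enumerate}
\item[$\mathbf{(a)}$] $b_c$ divides the numerator of $\omega_\cC$;
\item[$\mathbf{(b)}$] for every $h\in\R[q]$, there are blocks $k_i$, $i\in c$, over $\R[q]$ with $F_c(k)=\chi_c+b_ch$ and
$$\sum_{i\in c}\deg k_i\le(11+6\nu)\max\{\deg F_c,\deg h\}.$$
\end{enumerate}
Consequently, up to scaling, the attainable $\chi_{A_{CL}}$ are exactly the polynomials $\varphi_\omega\prod_c(\chi_c+b_ch_c)$, with $h_c\in\R[q]$, that do not vanish at $q=0$.
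\end{theorem}
\begin{proof}See the Appendix.\end{proof}

\begin{rem}
By point $\mathbf{(a)}$, interpolation constraints arise only at zeros shared by all communication cycles of the component. The zeros of the plant impose none by themselves. This is why no parity condition appears in Theorem~\ref{thm:main}.
\end{rem}

\section{Numerical Example}\label{sec:ex}

In discrete time with $a=0$, consider two nodes, each reading its own sensor, and the fourth-order plant
$$\bG=\frac{\la-2}{\la(\la-3)}I_2=\frac{q(1-2q)}{1-3q}I_2 .$$
In each channel the pole $3$ lies between the zeros $2$ and $\infty$. Without communication, stable filters therefore cannot stabilize the plant \cite{YBL}. Neither node can serve as a mere relay, since each must stabilize its own channel.

Now let the nodes exchange commands, and set
\begin{align*}
u_1&=u_2+9z_1,\\
u_2&=(-24q-180q^2+432q^3)\,u_1+(-27+108q)\,z_2 .
\end{align*}
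These FIR laws use three states and have no algebraic loop. By \eqref{eq:char},
\begin{align*}
\chi_{A_{CL}}={}&(1+6q-18q^2)(1-30q+162q^2-216q^3)\\
&-(1-3q)^2(-24q-180q^2+432q^3)=1 .
\end{align*}
The closed-loop state thus reaches zero in at most seven steps.

\section{Conclusion}\label{sec:end}

For strictly proper plants and recurrent architectures, exchanging commands is enough to assign all movable closed-loop poles with filters whose own poles are fixed in advance. The total order needed is linear in the size of the problem. Recurrence is also necessary for such a guarantee over all plants. We have not studied how fixing the filter poles affects the achievable closed-loop norms.

\section*{Appendix}

\noindent{\bf Proof of Lemma~\ref{lem:char}.}
Compute the determinant of
$$\begin{bmatrix}\la I-A&0&-B\\ B_2C&\la I-A_K&-B_1\\ D_2C&-C_K&I-D_1\end{bmatrix}$$
in two ways. Eliminating the last block gives $\det(I-D_1)\det(\la I-A_{CL})$. Eliminating the first two gives $\det(\la I-A)\det(\la I-A_K)\det(I-\bPhi+\bGam\bG)$. This proves \eqref{eq:char}.

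In a row-wise implementation, $\chi_{A_K}$ has one factor for each row, and that factor times any filter of the row lies in $\R[q]$. Each monomial of \eqref{eq:pencil} contains at most one filter from each row. The right side of \eqref{eq:char} is therefore an $\R[q]$-linear combination of the coefficients of \eqref{eq:pencil}, so $\varphi$ divides it.\qed\medskip

The proof of Theorem~\ref{thm:image} uses three lemmas. The first is where the communication cycle enters. Its irreducibility step is in the spirit of \cite{CM,Mur}.

\begin{alem}\label{lem:split}
Let the component $c$ contain a communication cycle $\cC$. There is a nonempty set $\cD$ of nodes of $\cC$ such that $\Delta_c=\Delta^0+\Delta^1$, where $\Delta^0$ is free of the blocks of $\cD$ and $\Delta^1\neq0$ is homogeneous of degree one in each of them. Moreover, every irreducible factor of $\Delta^1$ in $\R(q)[k]$ involves a block of $\cD$.
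\end{alem}

\begin{proof}
Restrict $W$ and the $v_\ell$ to $c$, write $\Delta=\Delta_c$, and work over the field $\R(q)$.

$\mathbf{(I)}$ \emph{$\Delta$ is irreducible.} First, $(W^{-1})_{ij}\neq0$ for $i\ne j$. To see this, take a shortest path $j=j_0\to\dots\to j_r=i$ in the influence graph, and set all blocks except those of $j_1,\dots,j_r$ to zero. The part of degree $r$ in the Neumann series of $(W^{-1})_{ij}$ is then $\pm\prod_tW_{j_tj_{t-1}}\ne0$.

The polynomial $\Delta$ has degree at most one in each block. If it were a product of two nonconstant factors, each block would occur in at most one of them. Choose a block $k_i$ occurring in the first and a block $k_j$ occurring in the second. For all $\ell\in E_i$ and $\ell'\in E_j$,
$$0=\partial_{k_\ell}\partial_{k_{\ell'}}\log\Delta=-(v_\ell W^{-1}e_j)(v_{\ell'}W^{-1}e_i).$$
By \eqref{eq:row}, $(W^{-1})_{ij}=-\sum_{\ell\in E_i}k_\ell v_\ell W^{-1}e_j$, and similarly for $(W^{-1})_{ji}$. Thus $(W^{-1})_{ij}(W^{-1})_{ji}=0$, a contradiction.

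$\mathbf{(II)}$ \emph{Choice of $\cD$.} If all variables except those of the links of $\cC$ are set to zero, then $\Delta$ becomes
\begin{equation}\label{eq:cycle}
1-\omega_\cC\prod_{\ell\in\cC}k_\ell .
\end{equation}
For a node $i$ of $\cC$, let $\Sigma_i=\Delta-\Delta|_{k_i=0}$. Let $\cD_i$ be the set of nodes $j$ such that every monomial of $\Sigma_i$ contains a variable of $k_j$. Then $i\in\cD_i$. By \eqref{eq:cycle}, $\Sigma_i\ne0$ and $\cD_i$ lies on $\cC$.

If $j\in\cD_i$, every term of $\Sigma_i$ is a term of $\Sigma_j$, so $\cD_j\subseteq\cD_i$. Choose $i$ with $\cD:=\cD_i$ minimal under inclusion. For $j\in\cD$ we get $\cD_j=\cD\ni i$, hence $\Sigma_j=\Sigma_i$. Put $\Delta^1=\Sigma_i$ and $\Delta^0=\Delta-\Delta^1$. Then $\Delta^0=\Delta|_{k_j=0}$ for each $j\in\cD$, which gives the stated decomposition.

$\mathbf{(III)}$ \emph{Factors of $\Delta^1$.} Let $[v|i]$ be the determinant of $W$ with row $i$ replaced by $v$. Let $[v,w|i,j]$ be the determinant with rows $i,j$ replaced by $v,w$. Multiplying these matrices on the right by $W^{-1}$ gives $[v|i]=\Delta\,vW^{-1}e_i$ and the classical identity
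\begin{equation}\label{eq:jacobi}
[v|i]\,[w|j]-[v|j]\,[w|i]=\Delta\,[v,w|i,j].
\end{equation}
Write $V_j=\{v_\ell:\ell\in E_j\}$. Suppose that an irreducible $g$, free of the blocks of $\cD$, divides $\Delta^1=\sum_{\ell\in E_i}k_\ell[v_\ell|i]$. Then $g$ divides $[v|i]$ for all $v\in V_i$. Since $\Delta$ is irreducible and involves $k_i$, we have $g\nmid\Delta$, and so $g\nmid\Delta^0$. We claim that, for $j\neq i$,
\begin{equation}\label{eq:claim}
g\ \text{divides}\ [e_j^\top|i]\quad\Longrightarrow\quad g\ \text{divides}\ [w|i]\ \text{for all }w\in V_j .
\end{equation}

Assume the left side. The polynomial $[e_j^\top|i]=\sum_{\ell\in E_j}k_\ell[e_j^\top,v_\ell|i,j]$ is nonzero by $\mathbf{(I)}$ and homogeneous in $k_j$. Its factor $g$ is therefore homogeneous in $k_j$. If $g$ involved $k_j$, every monomial of $\Delta^1$ would contain a variable of $k_j$. Then $j\in\cD$, contrary to the choice of $g$. So $g$ is free of $k_j$.

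Let $v\in V_i\cup\{e_j^\top\}$. As $g$ divides $[v|i]$ and is free of $k_j$, it divides the coefficients $[v,w|i,j]$, $w\in V_j$. Suppose that $g\nmid[w|i]$ for some $w\in V_j$. Then \eqref{eq:jacobi} shows that $g$ divides $[v|j]$ for all these $v$.

Now apply \eqref{eq:jacobi} to $v\in V_i$ and $e_j^\top$. All four factors on the left are divisible by $g$, so $g^2$ divides $[v,e_j^\top|i,j]$. This polynomial is multi-affine, hence it is zero. It follows that $\Delta^1|_{k_j=0}=0$, that is, $j\in\cD$. But then $g$ divides $[e_j^\top|j]=\Delta^0$, a contradiction. This proves \eqref{eq:claim}.

If $j'$ precedes $j$ on $\cC$, then $V_j$ contains a nonzero multiple of $e_{j'}^\top$. So the left side of \eqref{eq:claim} holds for the predecessor of $i$, and \eqref{eq:claim} carries it backwards around the cycle. We arrive at $g$ dividing $[e_i^\top|i]=\Delta^0$, again a contradiction.
\end{proof}

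The second lemma solves a congruence while sharing the degree of the modulus among the variables. For a polynomial $R$ in ordered variables $x_1,\dots,x_N$, its \emph{last variable modulo $\rho$} is the last one on which its reduction modulo $\rho$ depends. For a finite set $\cP$ of primes, a nonzero vector over $\R[q,x]$ is \emph{$\cP$-coprime} if the gcd of its entries is a product of powers of members of $\cP$. Equivalently, its complex zero set has codimension at least two in the region where no member of $\cP$ vanishes.

\begin{alem}\label{lem:cong}
Let $R\in\R[q][x_1,\dots,x_N]$ be multi-affine, let $\theta$ be $\cP$-coprime, and let $\mu$ be a product of powers of members of $\cP$. For each $\rho\in\cP$, let $\Psi_\rho$ be a nonzero polynomial in $x$ over the field $\R[q]/(\rho)$. For each $\rho$ dividing $\mu$, assume that $R$ is nonconstant modulo $\rho$, and that $\Psi_\rho$ is free of the last variable of $R$ modulo $\rho$. Then there is $\kappa\in\R[q]^N$ such that
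$$\sum_j\deg\kappa_j\le\deg\mu,\qquad \mu\mid R(\kappa),\qquad \Psi_\rho(\kappa\bmod\rho)\ne0\quad(\rho\in\cP),$$
and $\theta(\kappa)$ is $\cP$-coprime.
\end{alem}

\begin{proof}
We use induction on $N$. If $N=0$, the hypotheses force $\mu=1$ and there is nothing to prove.

Otherwise, write $R=r_0+r_1x_1+S(x_1,x')$, where $x'=(x_2,\dots,x_N)$ and $S(x_1,0)=0$. Let $\cP_1$ be the set of primes of $\mu$ modulo which $x_1$ is the last variable of $R$. For $\rho\in\cP_1$ we have $\rho\mid S$ and $\rho\nmid r_1$, so $x^*=-r_0/r_1$ has no pole at $\rho$. Put
$$\sigma_\rho=\min\{\ord_\rho\mu,\ \ord_\rho S(x^*,x')\}\ge1,\qquad \mu_1=\prod_{\rho\in\cP_1}\rho^{\sigma_\rho}.$$
Let $\kappa^0$ be the remainder of $x^*$ modulo $\mu_1$, with $\kappa^0=0$ if $\cP_1$ is empty. For $\xi\in\R$, take
$$\kappa_1=\kappa^0+\xi\mu_1,\qquad\text{so that }\deg\kappa_1\le\deg\mu_1.$$
For $\rho\in\cP_1$, the divisibility $\rho\mid S$ gives
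\begin{equation}\label{eq:S}
S(\kappa_1,x')\equiv S(x^*,x')\pmod{\rho^{\sigma_\rho+1}} .
\end{equation}
Hence $R':=R(\kappa_1,x')/\mu_1$ has coefficients in $\R[q]$. Set $\mu'=\mu/\mu_1$ and $\theta'=\theta(\kappa_1,x')$. We define $\Psi'_\rho$ so that the hypotheses hold again for all but finitely many $\xi$.

\emph{Case $\rho\notin\cP_1$.} The residue of $\kappa_1$ modulo $\rho$ is an injective function of $\xi$. With finitely many exceptions, $\Psi'_\rho:=\Psi_\rho(\kappa_1,x')$ is nonzero and, if $\rho\mid\mu$, the last variable of $R'$ modulo $\rho$ is that of $R$.

\emph{Case $\rho\in\cP_1$, $\rho\nmid\mu'$.} Here $\Psi_\rho$ is free of $x_1$, and we keep it.

\emph{Case $\rho\in\cP_1$, $\rho\mid\mu'$.} Again $\Psi_\rho$ is free of $x_1$. By \eqref{eq:S} and the choice of $\sigma_\rho$,
$$R'\equiv r_1\xi+T(x')\pmod\rho,$$
where $T$ is nonconstant and independent of $\xi$. Write $T=T_0+T_1x_j$, with $x_j$ its last variable. Let $d$ be the degree of $\Psi_\rho$ in $x_j$, and put
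$$\Psi'_\rho:=T_1^{d+1}\,\Psi_\rho\big|_{x_j=-(r_1\xi+T_0)/T_1}.$$
This polynomial is free of $x_j$, and it is nonzero for all but at most $d$ values of $\xi$. At a point where $R'\equiv0$ and $\Psi'_\rho\ne0$, we have $T_1\ne0$ and therefore $\Psi_\rho\ne0$.

Finally, where no member of $\cP$ vanishes, $(q,\xi,x')$ can replace $(q,x_1,x')$ as coordinates. The zero set of $\theta$ in this region has finitely many irreducible components, each of codimension at least two. A slice $\xi={\rm const}$ containing none of them meets their union in codimension at least two within the slice. So $\theta'$ is $\cP$-coprime for all but finitely many $\xi$.

Fix $\xi$ outside all the exceptional sets, and apply the induction hypothesis to $R',\theta',\mu'$ and the $\Psi'_\rho$. Together with $\kappa_1$, the resulting vector has all the required properties.
\end{proof}

\begin{alem}\label{lem:form}
Let $\Theta$ be a primitive polynomial over $\R[q]$ in one or more blocks of variables, homogeneous of degree one in each block. For every $r\in\R[q]$, the equation $\Theta=r$ has a solution over $\R[q]$ whose block degrees sum to at most $\deg\Theta+\deg r$.
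\end{alem}

\begin{proof}
It suffices to treat $r=1$ and then multiply one block by $r$.

With a single block $x$, the equation is a B\'ezout identity $b^\top x=1$. Let $b_1$ be an entry of $b$ of maximal degree. Reduce the other entries of a solution modulo $b_1$, and absorb the quotients into $x_1$. The equation then gives $\deg x\le\deg b$.

With several blocks, single out one of them, $x$. The coefficients of $\Theta$ as a form in the others make up a vector $Tx$, where the entries of the polynomial matrix $T$ have gcd $1$.

If $T$ has rank one over $\R(q)$, then $T=wb^\top$, where $w$ and $b$ are polynomial vectors, each with gcd $1$, and $\deg w+\deg b=\deg T$. Choose $x$ with $b^\top x=1$ and $\deg x\le\deg b$. The remaining form is primitive and has degree $\deg w$.

If the rank is at least two, the entries of $T(q)x$ have no common factor in $\R[q,x]$. Their zero set has codimension at least two, so its projection to the $x$-space is not Zariski dense. Choose a constant real $x$ outside this projection. The remaining form is primitive and has degree at most $\deg T$.

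Induction on the number of blocks completes the proof in both cases.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:image}.}
The proof has three parts. Part $\mathbf{(I)}$ finds a cycle and proves point $\mathbf{(a)}$. Part $\mathbf{(II)}$ solves $P_c(k)=h$, and part $\mathbf{(III)}$ bounds the degrees.

$\mathbf{(I)}$ If every arc inside $c$ is a communication link, then $c$ contains a communication cycle. Otherwise, some arc $j\to i$ inside $c$ comes from a sensing link from $s$ to $i$ with $\bG_{sj}\neq0$. By recurrence, there is a walk $s\to i_0\to\dots\to i$ containing a communication cycle. Since $j\to i_0$ is an arc of the influence graph, all nodes of this walk lie in $c$.

By \eqref{eq:cycle}, $-\chi_c\omega_\cC$ is the coefficient of a nonconstant monomial of $F_c$, so $b_c$ divides it. As $F_c$ is primitive, $b_c$ and $\chi_c$ are coprime. This proves point $\mathbf{(a)}$.

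$\mathbf{(II)}$ If $h=0$, take $k=0$. Let $h\neq0$ and $\delta=\max\{\deg F_c,\deg h\}$. Take $\cD$ from Lemma~\ref{lem:split}. Let $x$ list the variables of the nodes of $c$ outside $\cD$, with the variables of nodes on $\cC$ placed last. Then
$$P_c-h=R(x)+\Theta(x,k_\cD),$$
where $\Theta$ is homogeneous of degree one in each block of $\cD$. Let $\theta(x)$ be its vector of coefficients as a form in those blocks. By Lemma~\ref{lem:split}, the gcd $\gamma$ of the entries of $\theta$ lies in $\R[q]$. Let $\cP$ be the set of primes of $\gamma$, so that $\theta$ is $\cP$-coprime.

Fix $\rho\in\cP$. Since $P_c$ is primitive with no constant term and $\rho\mid\Theta$, the polynomial $R$ is nonconstant modulo $\rho$. Let $x_j$ be its last variable modulo $\rho$, and define
\begin{equation}\label{eq:psi}
\psi:=(\partial_{x_j}R)\,\theta-R\,\partial_{x_j}\theta .
\end{equation}
This vector is free of $x_j$. It is nonzero, since otherwise the irreducible factor of $R$ involving $x_j$ would divide $\theta$. Put $o_\rho=\ord_\rho\psi$, and let $\Psi_\rho$ be a nonzero entry of the reduction of $\psi/\rho^{o_\rho}$ modulo $\rho$.

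Apply Lemma~\ref{lem:cong} with $\mu=\prod_{\rho\in\cP}\rho^{o_\rho+1}$, and let $\kappa$ be the resulting vector. For each $\rho\in\cP$, we have $\ord_\rho\psi(\kappa)=o_\rho$ and $\rho^{o_\rho+1}\mid R(\kappa)$. By \eqref{eq:psi}, $\ord_\rho\theta(\kappa)\le o_\rho$. Since $\theta(\kappa)$ is $\cP$-coprime, its gcd $\gamma'$ divides $\mu$, and hence divides $R(\kappa)$.

Lemma~\ref{lem:form} now solves $\Theta(\kappa,k_\cD)/\gamma'=-R(\kappa)/\gamma'$, which is the equation $P_c(k)=h$. Both $\theta(\kappa)$ and $R(\kappa)$ have degree at most $\delta+\deg\mu$. Therefore
\begin{equation}\label{eq:total}
\sum_{i\in c}\deg k_i\le\deg\mu+2(\delta+\deg\mu).
\end{equation}

$\mathbf{(III)}$ It remains to bound $\deg\mu$. Let $\eta=-\chi_c\omega_\cC/b_c$. By \eqref{eq:cycle}, $P_c$ reduces to $\eta\prod_{\ell\in\cC}k_\ell$ when only the links of $\cC$ are kept. In particular, $\eta$ is a nonzero polynomial of degree at most $\delta$. We divide the primes $\rho\in\cP$ into two classes, according to the node $r$ to which the variable $x_j$ in \eqref{eq:psi} belongs.

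Suppose first that $r$ lies on $\cC$. Let $\theta^*$ be the entry of $\theta$ that multiplies the links of $\cC$ entering $\cD$. Expand in the block $k_r$:
$$R=\alpha_0+\sum_{\ell\in E_r}\alpha_\ell k_\ell,\qquad \theta^*=t_0+\sum_{\ell\in E_r}t_\ell k_\ell .$$
Let $\alpha_*$ and $t_*$ be the coefficients of $x_j$. By \eqref{eq:psi}, $\alpha_*t_\ell\equiv t_*\alpha_\ell$ modulo $\rho^{o_\rho}$ for all $\ell\in E_r\cup\{0\}$. Since $\rho\nmid\alpha_*$, it follows that $\rho^{o_\rho}$ divides $\alpha_0t_\ell-\alpha_\ell t_0$.

Take for $\ell$ the link of $\cC$ entering $r$. Set the variables of the other links of $\cC$ to $1$, and all remaining variables to $0$. Then $\alpha_0=-h$, $\alpha_\ell=0$ and $t_\ell=\eta$, so $\rho^{o_\rho}\mid h\eta$. The sum of $o_\rho\deg\rho$ over this class is thus at most $2\delta$.

Suppose next that $r$ is not on $\cC$. Let $P^\circ$ be $P_c$ with the blocks of all nodes of $\cC$ set to zero. By the ordering of the variables, $P_c\equiv P^\circ$ modulo $\rho$, so $\rho\nmid P^\circ$. Expanding $\Delta_c$ along the rows of the nodes of $\cC$ shows that the terms of $P_c$ divisible by $\prod_{\ell\in\cC}k_\ell$ sum to
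$$(\eta-\omega_\cC P^\circ)\prod_{\ell\in\cC}k_\ell .$$
These terms belong to $\Theta$, so $\rho$ divides them. As $P^\circ$ has no constant term, $\rho$ divides the numerator of $\omega_\cC$. This class therefore has at most $\nu$ members, and each satisfies $o_\rho\deg\rho\le\deg\psi\le2\delta$.

Finally, $\sum_{\rho\in\cP}\deg\rho\le\deg\gamma\le\delta$. Hence $\deg\mu\le(3+2\nu)\delta$, and \eqref{eq:total} gives point $\mathbf{(b)}$. The last assertion follows from \eqref{eq:gauss}, because different components use different blocks.\qed\medskip

\noindent{\bf Proof of Theorem~\ref{thm:main}.}
We apply Theorem~\ref{thm:image} with each $\omega_\ell$ a power of $q$, so that $\chi_{A_\ell}=1$. This choice multiplies the coefficients of \eqref{eq:pencil} by powers of $q$ and leaves the constant term $\chi_A$ unchanged. As $q\nmid\chi_A$, we have $\varphi_\omega=\varphi$. Blocks outside the active components are set to zero.

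$\mathbf{(a)}\Rightarrow\mathbf{(b)}$. There is a sensing link, so there is a communication cycle, and hence an active component. Choose one communication cycle in each active component. These cycles are disjoint. Number the nodes so that each chosen cycle has exactly one link from a higher to a lower number.

Put $\omega_\ell=q$ on every communication link from a higher to a lower number, and $\omega_\ell=1$ on all other links. Then $\bPhi(\infty)$ is strictly triangular. Each chosen cycle has $\omega_\cC=q$, so $b_c\mid q$ and $\nu=1$.

Let $\pi_c=\pi$ for one active component and $\pi_c=1$ for the others. Since $\pi_c(0)=\chi_c(0)=1$, each $h_c=(\pi_c-\chi_c)/b_c$ is a polynomial. Theorem~\ref{thm:image} gives $F(k)=\varphi\pi$, and \eqref{eq:assign} follows from \eqref{eq:char}.

With the $k_\ell$ as indeterminates, the matrix in \eqref{eq:pencil} has size $n+m$ and entries of degree at most one in $q$. Thus $\sum_c\deg F_c\le\deg F\le n+m$, and
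$$\sum_i\deg k_i\le17\sum_c(\deg F_c+\deg\pi_c)\le17(n+m+\deg\pi).$$
Row $i$ of $[\bPhi\ \bGam]$ has degree at most $\deg k_i+1$. Realizing each row by a chain of blocks $q$ gives $\chi_{A_K}=1$ and the stated number of states.

$\mathbf{(a)}\Rightarrow\mathbf{(c)}$. Take $\omega_\ell=q^\tau$ on all links. Then $b_c\mid q^L$, where $L=m\tau$. Let $f_c$ be the Taylor polynomial of $\log\chi_c$ at $q=0$ of order $L-1$. The entire function $\exp f_c$ has no zeros and agrees with $\chi_c$ modulo $q^L$. A sufficiently long Taylor polynomial $\pi_c$ of $\exp f_c$ therefore satisfies $\pi_c\equiv\chi_c$ modulo $q^L$ and has no root in $|q|\le1/\varepsilon$. Theorem~\ref{thm:image} gives $F(k)=\varphi\prod_c\pi_c$, as required.

$\mathbf{(b)}\Rightarrow\mathbf{(d)}$ and $\mathbf{(c)}\Rightarrow\mathbf{(d)}$. Take $\pi=1$, respectively a small $\varepsilon$, and an implementation with $\chi_{A_K}=1$.

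$\mathbf{(d)}\Rightarrow\mathbf{(a)}$. We use the sign argument of \cite{YBL}. Suppose that there is a sensing link from $s$ to $i$ such that no walk from $s$ to $i$ repeats a node. The entry $\mathbf K_{is}$ of $\mathbf K=(I-\bPhi)^{-1}\bGam$ is formally the sum, over these walks, of the products of their filters. There are finitely many such walks. So $\mathbf K_{is}$ is a polynomial in the filters, and it is stable whenever they are.

Take a minimal realization of
$$\bG=\mathbf g\,e_se_i^\top,\qquad \mathbf g=\frac{\la-2}{(\la-3)(\la-a)} .$$
The coefficients $\chi_A$ and $\chi_A\mathbf g$ of \eqref{eq:pencil} are coprime, so $\varphi=1$. For any stable admissible pair,
$$\chi_A\det(I-\bPhi+\bGam\bG)=\det(I-\bPhi)\left(\frac{\la-3}{\la-a}+\frac{\la-2}{(\la-a)^2}\mathbf K_{is}\right).$$
Both factors are finite on $[2,\infty)$. The second is negative at $\la=2$ and tends to $1$ at infinity, so it vanishes at some $\la>2$. By \eqref{eq:char}, no implementation is stabilizing, and $\mathbf{(d)}$ fails.\qed\medskip

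\noindent{\bf Proof of Proposition~\ref{prop:lower}.}
We use the standard chain of integrators, shifted to $\la=2$. For a sensing link from $s$ to $i$, take a minimal realization of $\bG=(\la-2)^{-n}e_se_i^\top$. As above, $\varphi=1$.

An implementation with $n_K$ states gives a realization of $\mathbf K=(I-\bPhi)^{-1}\bGam$ with $n_K$ states. Therefore
$$\det(\la I-A_{CL})=(\la-2)^nf_1(\la)+f_2(\la),$$
where the polynomials $f_1,f_2$ in $\la$ have degree $n_K$ and at most $n_K$, respectively. If $n_K\le n-2$, the derivative of order $n-1$ vanishes at $2$. By the Gauss--Lucas theorem, $2$ then lies in the convex hull of the closed-loop eigenvalues. Since $\mathbb S$ is convex and $2\notin\mathbb S$, the implementation is not stabilizing.\qed\medskip

\noindent{\bf Proof of Corollary~\ref{cor:dcf}.}
Theorem~\ref{thm:source} and Lemma~\ref{lem:char} show that (i) implies (ii). Point $\mathbf{(c)}$ of Theorem~\ref{thm:main}, with $\tau=1$ and small $\varepsilon$, shows that (ii) implies (iii).

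Assume (iii), and put $\mathbf Y=I-\bPhi$ and $\mathbf X=\bGam$. Take any DCF of the plant and mark its factors with a subscript $0$. By Assumption~\ref{as:plant}, $\det\mathbf M_0/\chi_A$ is stable with a stable inverse \cite{Vid}. By \eqref{eq:char}, the same then holds for $\mathbf U=\mathbf Y\mathbf M_0+\mathbf X\mathbf N_0$. Keep $\widetilde{\mathbf M}=\widetilde{\mathbf M}_0$ and $\widetilde{\mathbf N}=\widetilde{\mathbf N}_0$, and define
$$\mathbf M=\mathbf M_0\mathbf U^{-1},\quad \mathbf N=\mathbf N_0\mathbf U^{-1},\quad
\widetilde{\mathbf X}=\widetilde{\mathbf X}_0+\mathbf M\mathbf Z,\quad \widetilde{\mathbf Y}=\widetilde{\mathbf Y}_0-\mathbf N\mathbf Z,$$
where $\mathbf Z=\mathbf X\widetilde{\mathbf Y}_0-\mathbf Y\widetilde{\mathbf X}_0$. Direct multiplication gives \eqref{eq:dcf}. The normalization at infinity holds because $\bPhi$ and $\bG$ are strictly proper. Since $\mathbf Y^{\rm diag}=I$, formula \eqref{eq:youla} with $\mathbf Q=0$ returns $(\bPhi,\bGam)$. This is (i).\qed

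\end{document}
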